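\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
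\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\title{Online Alternating Direction Method\\ with Optimal Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online alternating direction method of Wang and Banerjee handles a linear constraint with one splitting step per round. Over $T$ rounds, its regret and its cumulative squared constraint violation are both $O(\sqrt T)$. We give a restarted method, still with one step per round, which keeps the $O(\sqrt T)$ regret and lowers the cumulative squared violation to $O(1)$. In fact the violation in every round $t\ge2$ is $O(1/\sqrt T+1/t)$. For strongly convex losses, the regret is $O(\log T)$ and the violation in round $t$ is $O(1/t)$. The sum of the violations is then $O(\log T)$, where the best earlier bound was $O(\sqrt{T\log T})$. The bounds are dimension-free and need no Slater condition, error bound or Lagrange multiplier. We also prove matching lower bounds for deterministic algorithms, which determine the trade-off among regret, violation and the number of splitting steps per round.
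\end{abstract}

\section{Introduction}

Online gradient methods attain $O(\sqrt T)$ regret for convex losses and $O(\log T)$ regret for strongly convex losses~\cite{zink,hak}, at the price of a projection in each round. When the feasible set or the regularizer is built from several simple pieces, this projection is an optimization problem of its own. Variable splitting separates the pieces and leads to the problem
\begin{equation}\label{eq:prob}
\min_{\x\in\cX,\;\z}\ \sum_{t=1}^T\big(f_t(\x)+g(\z)\big)\quad\text{s.t.}\quad \br(\x,\z):=\bA\x+\bB\z-\bc=\zero .
\end{equation}
Here $\cX$ is a simple convex set, and the convex function $g$ may be non-smooth or take the value $+\infty$. In round $t$ the learner plays $(\x_t,\z_t)\in\cX\times\dom g$ and then sees the convex loss $f_t$. The residual $\br_t=\br(\x_t,\z_t)$ is allowed to be nonzero. With $\cF$ the set of feasible pairs in $\cX\times\dom g$, performance is measured by
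\begin{align*}
R_1(T)&=\sum_{t=1}^T\big(f_t(\x_t)+g(\z_t)\big)-\inf_{(\x,\z)\in\cF}\sum_{t=1}^T\big(f_t(\x)+g(\z)\big),\\
R^c(T)&=\sum_{t=1}^T\big(\|\br_{t+1}\|^2+\|\bB\z_{t+1}-\bB\z_t\|^2\big),\qquad V(T)=\sum_{t=1}^T\|\br_t\| .
\end{align*}
All norms are Euclidean. The first two measures are those of~\cite{wb}. The third is the cumulative violation used in constrained online convex optimization.

Wang and Banerjee~\cite{wb} adapted the alternating direction method (ADM) to~\eqref{eq:prob}. Their algorithm, OADM, makes one pass through the ADM updates per round. Their main result~\cite[Theorem~4]{wb} is $R_1,R^c=O(\sqrt T)$, and both bounds become $O(\log T)$ when $f_t$ and $g$ are strongly convex~\cite[Theorem~6]{wb}. They obtain a constant bound on the squared residuals only by assuming that the dual iterates stay bounded. Zhang et al.~\cite{zhang} proved $O(\sqrt T)$ bounds on the regret and the violation for a semi-proximal variant.

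Later progress came from online optimization with long-term constraints~\cite{mjy}. Its methods apply to~\eqref{eq:prob} through the constraint $\|\br(\x,\z)\|\le0$, provided that the domains are bounded and $g$ is Lipschitz. At $O(\sqrt T)$ regret, Yuan and Lamperski~\cite{yl} bound the squared violations by $O(\sqrt T)$, and Sinha and Vaze~\cite{sv} obtain $V=O(\sqrt T\log T)$; see also~\cite{yll}. A recent bound of Aggarwal~\cite{agg}, applied to a nonnegative constraint function, gives $V=O(\sqrt{T\log T})$. For strongly convex losses and $O(\log T)$ regret, the best bound we know is also $V=O(\sqrt{T\log T})$~\cite{yl,sv}. It improves to $O(\log T)$ in~\cite{sv} under the extra hypothesis that the regret is nonnegative. The papers~\cite{sv,yll,agg} also allow time-varying constraints, which we do not consider.

Smaller violations are known with stronger assumptions or more expensive rounds. The results of~\cite{yn,ha} rest on Slater-type conditions, which an equality constraint does not satisfy. The methods of~\cite{yi,guo} minimize a non-smooth penalty of the whole constraint in every round, and that of~\cite{kolev} projects onto a polytope of linearized constraints. For~\eqref{eq:prob}, these are the coupled subproblems that splitting is meant to avoid.

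In this paper we determine how small the violation can be when each round is as cheap as in OADM. Our algorithm, restarted OADM (ROADM), spreads a sequence of batch ADM runs over the rounds and starts each run from a zero multiplier. It doubles the length of the runs when they do not settle, and halves it otherwise. A run lasting $k$ rounds reacts late to the losses, which costs regret proportional to $k^2$. However, if the run does not settle, the ADM inequality contains a negative term that is also proportional to $k^2$, and this term pays for the delay. A comparison between two runs then shows that the residual never exceeds a constant multiple of its target. Table~\ref{tab} lists the resulting bounds.

\begin{table}[t]
\centering
\begin{tabular}{|c|c||c|c|c|}
\hline
Losses and regret & Violation & Earlier bound & ROADM & Lower bound\\
\hline
General convex & $R^c$ & $O(\sqrt T)$~\cite{wb} & $O(1)$ & $\Omega(1)$\\
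$R_1=O(\sqrt T)$ & $V$ & $O(\sqrt{T\log T})$~\cite{agg} & $O(\sqrt T)$ & $\Omega(\sqrt T)$\\
\hline
Strongly convex & $R^c$ & $O(\log T)$~\cite{wb} & $O(1)$ & --\\
$R_1=O(\log T)$ & $V$ & $O(\sqrt{T\log T})$~\cite{yl,sv} & $O(\log T)$ & $\Omega(\log T)$\\
\hline
\end{tabular}
\caption{Violation bounds for~\eqref{eq:prob} with a constant number of simple steps per round and no constraint qualification. The lower bounds are for deterministic algorithms in high dimension.}
\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item For general convex losses, ROADM has $R_1=O(\sqrt T)$ and $\|\br_t\|=O(1/\sqrt T+1/t)$ in every round $t\ge2$. It also has $R^c=O(1)$, with no assumption on the iterates (Theorem~\ref{thm:cvx}).
\item For strongly convex losses, it has $R_1=O(\log T)$ and $\|\br_t\|=O(1/t)$. The function $g$ need not be strongly convex or Lipschitz, and $\bA$ need not be invertible (Theorem~\ref{thm:sc}).
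\item With $b$ passes per round and regret of order $\Lambda\sqrt T$, where $1\le\Lambda\le\sqrt T/\log T$, the optimal order of $V$ is $\sqrt T/(b\Lambda)$. For strongly convex losses it is $(\log T)/b$ (Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb}).
\end{itemize}

Section~\ref{sec:batch} studies a single batch run, and Section~\ref{sec:alg} builds ROADM from such runs. Section~\ref{sec:regret} contains the regret analysis and Section~\ref{sec:lb} the lower bounds. Section~\ref{sec:disc} gives two consequences and relates the techniques to earlier work. Section~\ref{sec:concl} concludes.

\section{Analysis for a Batch Run of ADM}\label{sec:batch}

The batch runs involve only $g$ and the constraint. We make the following assumption throughout.

\begin{asm}\label{asm:batch}
(a) $\cX$ is closed and convex, and $\zero\in\cX$. The function $g$ is closed and convex, $g\ge0$ and $g(\zero)=0$. The $\z$-update~\eqref{eq:z} below has a minimizer.

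(b) $\cF$ is nonempty, and $\|\x\|\le D$ for all $(\x,\z)\in\cF$, where $D>0$.
\end{asm}

Fix $a>0$ with $a\ge\|\bA\|$. A \emph{run} is specified by a center $\q$, a weight $\eta>0$ and a length $K\ge1$. It sets $\rho=\eta/a^2$, $\x^0=\q$, $\y^0=\zero$, and makes the following \emph{pass} for $j=1,\dots,K$:
\begin{align}
\z^j&\in\argmin_{\z}\Big\{g(\z)+\ip{\y^{j-1}}{\bB\z}+\frac\rho2\|\br(\x^{j-1},\z)\|^2\Big\},\label{eq:z}\\
\x^j&=\Pi_{\cX}\big(\x^{j-1}-\eta^{-1}\bA^T\tilde\y^j\big),\quad\text{where }\tilde\y^j=\y^{j-1}+\rho\,\br(\x^{j-1},\z^j),\label{eq:x}\\
\y^j&=\y^{j-1}+\rho\,\br(\x^j,\z^j).\label{eq:y}
\end{align}
Here $\Pi$ denotes projection. This is ADM with a linearized penalty in the $\x$-update, as in~\cite[Section~6.1]{wb}, and it is a form of the primal-dual method of~\cite{cp}. The center need not lie in $\cX$.

\subsection{Bounds for the Objective and the Constraint}

We measure how far the run has moved by
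\[
d_j=\Big(\|\x^j-\q\|^2+\frac{\|\y^j\|^2}{\rho^2a^2}\Big)^{1/2}.
\]
The first lemma is a variant of~\cite[Lemma~2]{wb}. It allows an infeasible comparator and keeps the negative terms left after telescoping.

\begin{lem}\label{lem:step}
For all $(\bu,\w)\in\cX\times\dom g$ and $1\le j\le K$,
\begin{equation}\label{eq:step}
\sum_{l=1}^j\big(g(\z^l)-g(\w)-\ip{\tilde\y^l}{\br(\bu,\w)}\big)\le\eta\ip{\q-\x^j}{\q-\bu}-\frac\eta2d_j^2 .
\end{equation}
\end{lem}
\begin{proof}
Write $\br^l=\br(\x^l,\z^l)$ and $\Delta^l=\x^l-\x^{l-1}$. The optimality conditions of~\eqref{eq:z} and~\eqref{eq:x} give
\[
g(\z^l)-g(\w)\le\ip{\tilde\y^l}{\bB\w-\bB\z^l},\qquad
0\le\ip{\tilde\y^l}{\bA\bu-\bA\x^l}+\eta\ip{\Delta^l}{\bu-\x^l}.
\]
By their sum, the $l$-th term on the left of~\eqref{eq:step} is at most
\[
-\ip{\tilde\y^l}{\br^l}+\frac\eta2\big(\|\bu-\x^{l-1}\|^2-\|\bu-\x^l\|^2-\|\Delta^l\|^2\big).
\]
Since $\tilde\y^l=\y^l-\rho\bA\Delta^l$ and $\y^{l-1}=\y^l-\rho\br^l$,
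\begin{align*}
-\ip{\tilde\y^l}{\br^l}&=\frac{\|\y^{l-1}\|^2-\|\y^l\|^2}{2\rho}-\frac\rho2\|\br^l\|^2+\rho\ip{\bA\Delta^l}{\br^l}
\le\frac{\|\y^{l-1}\|^2-\|\y^l\|^2}{2\rho}+\frac\eta2\|\Delta^l\|^2 .
\end{align*}
Summing over $l$ gives the upper bound $\frac\eta2(\|\bu-\q\|^2-\|\bu-\x^j\|^2)-\frac1{2\rho}\|\y^j\|^2$, which equals the right side of~\eqref{eq:step}.
\end{proof}

Let $N=K(K+1)/2$. The \emph{output} of the run is
\begin{equation}\label{eq:out}
(\hat\x,\hat\z,\hat\y)=\frac1N\sum_{l=1}^K(K+1-l)(\x^l,\z^l,\tilde\y^l),\qquad
\hat\s=\frac\eta N\sum_{j=1}^K(\q-\x^j),\qquad
\sigma=\frac1N\sum_{j=1}^Kd_j .
\end{equation}
By convexity, $(\hat\x,\hat\z)\in\cX\times\dom g$. The vector $\hat\s$ plays the role of a subgradient at $\q$. The number $\sigma$, an average speed of the run, controls the whole output.

\begin{lem}\label{lem:out}
The output satisfies
\begin{equation}\label{eq:sizes}
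\|\br(\hat\x,\hat\z)\|\le a\sigma,\qquad\|\hat\s\|\le\eta\sigma,\qquad\|\hat\x-\q\|\le K\sigma,\qquad\|\hat\y\|\le2\eta K\sigma/a .
\end{equation}
Moreover, for all $(\bu,\w)\in\cX\times\dom g$,
\begin{equation}\label{eq:cert}
g(\hat\z)-g(\w)\le\ip{\hat\s}{\q-\bu}+\ip{\hat\y}{\br(\bu,\w)}-\frac{\eta K}4\sigma^2 .
\end{equation}
\end{lem}
\begin{proof}
The weighted sum $\sum_l(K+1-l)(\cdot)$ equals the double sum $\sum_{j\le K}\sum_{l\le j}(\cdot)$. By~\eqref{eq:y}, $\br(\hat\x,\hat\z)=\frac1{N\rho}\sum_j\y^j$. The first three bounds in~\eqref{eq:sizes} now follow from $\|\y^j\|\le\rho ad_j$ and $\|\x^j-\q\|\le d_j$. For the fourth, $\tilde\y^l=\y^l-\rho\bA(\x^l-\x^{l-1})$ gives
\[
\hat\y=\frac1N\sum_{l=1}^K(K+1-l)\y^l-\frac\rho N\sum_{j=1}^K\bA(\x^j-\q),
\]
so $\|\hat\y\|\le\rho a(K+1)\sigma\le2\eta K\sigma/a$. To obtain~\eqref{eq:cert}, sum~\eqref{eq:step} over $j$, divide by $N$ and apply Jensen's inequality to $g$. By Cauchy--Schwarz, $\frac\eta{2N}\sum_jd_j^2\ge\frac{\eta N}{2K}\sigma^2\ge\frac{\eta K}4\sigma^2$.
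\end{proof}

\subsection{Comparison of Two Runs}

If one run is slow, then a run from a nearby center cannot be much faster, however long it is.

\begin{lem}\label{lem:two}
Consider two runs with parameters $(\q,\eta,K)$ and $(\q',\eta',K')$, and mark the output of the second with primes. Suppose that, for some $\delta'>0$,
\[
\sigma'\le\delta',\qquad\eta'\le\eta,\qquad K'\le2K,\qquad\|\q-\q'\|\le K\delta'/2 .
\]
Then $\sigma\le40\delta'$.
\end{lem}
\begin{proof}
Apply~\eqref{eq:cert} to each run, with the output of the other as comparator, and add. The values of $g$ cancel. Dropping the term in $\sigma'^2$ leaves
\[
\frac{\eta K}4\sigma^2\le\ip{\hat\s}{\q-\hat\x'}+\ip{\hat\s'}{\q'-\hat\x}+\ip{\hat\y}{\br(\hat\x',\hat\z')}+\ip{\hat\y'}{\br(\hat\x,\hat\z)} .
\]
By~\eqref{eq:sizes} and the hypotheses, the four terms on the right are at most $\eta K$ times
\[
\tfrac52\sigma\delta',\qquad\tfrac12\delta'^2+\sigma\delta',\qquad2\sigma\delta',\qquad4\sigma\delta',
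\]
respectively. If $\sigma\ge\delta'$, this yields $\sigma^2/4\le10\sigma\delta'$. Otherwise there is nothing to prove.
\end{proof}

\section{Restarted Online Alternating Direction Method}\label{sec:alg}

We now bring in the losses, which may be chosen by an adaptive adversary.

\begin{asm}\label{asm:loss}
There are $G_f>0$ and $\beta\ge0$ such that, at each $\x\in\cX$, each $f_t$ has a subgradient $f_t'(\x)$ with $\|f_t'(\x)\|\le G_f$ and
\[
f_t(\bu)\ge f_t(\x)+\ip{f_t'(\x)}{\bu-\x}+\frac\beta2\|\bu-\x\|^2\qquad\text{for all }\bu\in\cX .
\]
\end{asm}

Let $g^\circ$ be any number such that some pair in $\cF$ has $g(\z)\le g^\circ$. The pair itself need not be known, and $g^\circ=0$ is valid if $\bc=\zero$ or if $g$ is an indicator function. Put
\begin{equation}\label{eq:G}
G=G_f+2\beta D+g^\circ/D .
\end{equation}
General convex losses correspond to $\beta=0$. If $\beta>0$, then $\beta\|\x\|^2\le\ip{f_t'(\x)-f_t'(\zero)}{\x}\le2G_f\|\x\|$ on $\cX$, so one can always choose $D$ with $2\beta D\le4G_f$.

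Assumptions~\ref{asm:batch} and~\ref{asm:loss} are the Euclidean case of~\cite[Assumption~3(a)--(d)]{wb}, without the bound on $\z$. We do not need part~(e) of that assumption, which bounds the objective gap of the iterates from below.

ROADM (Algorithm~\ref{alg}) divides time into epochs. Epoch $i$ starts at round $\tau_i$, lasts $k_i$ rounds, and executes one run at the rate of $b$ passes per round. The case of main interest is $b=1$. During an epoch, the decision moves linearly between the outputs of the two preceding runs. The centers come from an auxiliary sequence $\p_t$, which performs online gradient descent on the ball $\cB=\{\p:\|\p\|\le D\}$.

\begin{algorithm}[t]
\caption{Restarted Online Alternating Direction Method (ROADM)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integer $b\ge1$, tolerances $\eps_t$, step sizes $\alpha_t$, constants $a,D,G$.
\STATE \textbf{Initialization:} $\p_1=\zero$, $\tau_1=k_1=1$, and $(\hat\x_i,\hat\z_i,\hat\s_i)=(\zero,\zero,\zero)$ for $i=-1,0$.
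\FOR{$i=1,2,\dots$}
\STATE Set $\delta_i=\eps_{\tau_i}/b$. Start a run with $\q_i=\p_{\tau_i}$, $\eta_i=8G/\delta_i$ and $K_i=bk_i$.
\FOR{$l=1,\dots,k_i$, in round $t=\tau_i+l-1$}
\STATE Execute the next $b$ passes~\eqref{eq:z}--\eqref{eq:y} of the run.
\STATE $(\x_t,\z_t,\s_t)=(1-\frac l{k_i})(\hat\x_{i-2},\hat\z_{i-2},\hat\s_{i-2})+\frac l{k_i}(\hat\x_{i-1},\hat\z_{i-1},\hat\s_{i-1})$.
\STATE Play $(\x_t,\z_t)$, receive $f_t$, and set $\p_{t+1}=\Pi_{\cB}\big(\p_t-\alpha_t(f_t'(\x_t)+\s_t)\big)$.
\ENDFOR
\STATE Let $\hat\x_i,\hat\z_i,\hat\s_i,\sigma_i$ be the output~\eqref{eq:out}, and set $\tau_{i+1}=\tau_i+k_i$.
\STATE Set $k_{i+1}=2k_i$ if $\sigma_i>\delta_i$, and $k_{i+1}=\max\{1,k_i/2\}$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $b=1$, every round uses one subgradient of $f_t$, one $\z$-update, one projection onto $\cX$, and a constant number of matrix-vector products and vector operations. The sums in~\eqref{eq:out} are accumulated as the run proceeds.

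With $C_0=2\cdot10^5$, we require the parameters to satisfy
\begin{equation}\label{eq:par}
\eps_t\text{ is nonincreasing},\qquad t\eps_t\text{ is nondecreasing},\qquad\eps_1\ge36D,\qquad0<\alpha_t\le\frac{\eps_t}{C_0G}.
\end{equation}
We have not tried to optimize the numerical constants.

\section{Regret Analysis for ROADM}\label{sec:regret}

In this section, Assumptions~\ref{asm:batch} and~\ref{asm:loss} and condition~\eqref{eq:par} are in force, and $O(\cdot)$ hides only absolute constants. We let the algorithm continue after round $T$, say with $f_t=f_T$, so that all epochs are defined.

Write $\bar\eps_i=\eps_{\tau_i}$ and $\nu_i=\sigma_i/\delta_i$. Epoch $i$ is \emph{heavy} if $\nu_i>1$ and \emph{light} otherwise. Since $K_i\delta_i=k_i\bar\eps_i$ and $\eta_i\delta_i=8G$, the bounds~\eqref{eq:sizes} give
\begin{equation}\label{eq:sizes2}
\|\br(\hat\x_i,\hat\z_i)\|\le\nu_ia\bar\eps_i/b,\qquad\|\hat\s_i\|\le8\nu_iG,\qquad\|\hat\x_i-\q_i\|\le\nu_ik_i\bar\eps_i .
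\end{equation}

\subsection{Bounds for the Constraint Violation}

The algorithm plays the outputs of heavy epochs as well as light ones, so we first bound $\nu_i$ for every epoch.

\begin{lem}\label{lem:nu}
Epoch $1$ is light. For all $i\ge1$ and $t\ge1$,
\begin{equation}\label{eq:nu}
\nu_i\le80,\qquad\|\s_t\|\le640G,\qquad\|\p_{t+1}-\p_t\|\le\eps_t/280 .
\end{equation}
\end{lem}
\begin{proof}
We first show that heavy epochs are short. Let $i$ be heavy. Apply~\eqref{eq:cert} with a pair $(\bu,\w)\in\cF$ such that $g(\w)\le g^\circ\le GD$. We have $g(\hat\z_i)\ge0$, $\|\q_i-\bu\|\le2D$ and $G<\eta_i\sigma_i/8$. Hence
\[
\frac{\eta_iK_i}4\sigma_i^2\le2D\eta_i\sigma_i+GD\le\frac{17}8D\eta_i\sigma_i ,
\]
and so $k_i\bar\eps_i<K_i\sigma_i<9D$. Since $\tau_i\bar\eps_i\ge\eps_1\ge36D$,
\begin{equation}\label{eq:short}
k_i<\tau_i/4\qquad\text{for every heavy epoch }i .
\end{equation}
In particular, epoch $1$ is light.

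We prove~\eqref{eq:nu} by induction on $i$. Suppose that $\nu_l\le80$ for $1\le l<i$. For every round $t$ in epochs $1,\dots,i$, \eqref{eq:sizes2} gives $\|\s_t\|\le640G$, and therefore $\|\p_{t+1}-\p_t\|\le641G\alpha_t\le\eps_t/280$. It remains to bound $\nu_i$ when $i$ is heavy.

Let $h<i$ be the last light epoch before $i$. Then $k_h\le2k_{h+1}$, and the lengths double from $k_{h+1}$ up to $k_i$. Consequently $K_h\le2K_i$ and
\[
\tau_i-\tau_h=k_h+(k_i-k_{h+1})\le2k_i .
\]
It follows that $\|\q_i-\q_h\|\le2k_i\bar\eps_h/280\le K_i\delta_h/2$. We also have $\sigma_h\le\delta_h$ and $\eta_h\le\eta_i$, so Lemma~\ref{lem:two} gives $\sigma_i\le40\delta_h$. By~\eqref{eq:short}, $\tau_i-\tau_h<\tau_i/2$. As $t\eps_t$ is nondecreasing, $\delta_h\le(\tau_i/\tau_h)\delta_i\le2\delta_i$. Thus $\nu_i\le80$.
\end{proof}

\begin{lem}\label{lem:viol}
For every $t\ge2$, we have $\|\br_t\|\le640a\eps_t/b$ and $\|\x_t-\x_{t-1}\|\le4000\eps_t$. Moreover,
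\[
R^c(T)=O\Big(\|\bc\|^2+a^2\sum_{t=1}^T\eps_t^2\Big).
\]
\end{lem}
\begin{proof}
We have $k_i\le\tau_i$ by induction, because $k_{i+1}\le2k_i\le\tau_i+k_i$. Hence $\tau_{i+1}\le2\tau_i$. Output $i\ge1$ is used only in epochs $i+1$ and $i+2$. Every round $t$ of these epochs satisfies $t\le8\tau_i$, and therefore
\begin{equation}\label{eq:eight}
\bar\eps_i\le8\eps_t .
\end{equation}
Since epoch $1$ is light, $k_2=1$, and the initial outputs $i=-1,0$ have zero weight in all rounds $t\ge2$. The bound on $\|\br_t\|$ now follows from~\eqref{eq:sizes2}, \eqref{eq:nu}, \eqref{eq:eight} and the fact that $\br$ is affine.

For $t$ in epoch $i\ge2$, we have $\x_t-\x_{t-1}=(\hat\x_{i-1}-\hat\x_{i-2})/k_i$. If $i=2$, its norm is $\|\hat\x_1-\q_1\|\le\eps_1\le2\eps_2$. If $i\ge3$, we use the triangle inequality through $\q_{i-1}$ and $\q_{i-2}$, together with $k_{i-1}\le2k_i$ and $k_{i-2}\le4k_i$:
\[
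\|\x_t-\x_{t-1}\|\le\frac{80k_{i-1}+k_{i-2}/280+80k_{i-2}}{k_i}\,\bar\eps_{i-2}\le481\bar\eps_{i-2}\le4000\eps_t .
\]
The bound on $R^c$ follows from $\bB\z_{t+1}-\bB\z_t=\br_{t+1}-\br_t-\bA(\x_{t+1}-\x_t)$ and $\br_1=-\bc$.
\end{proof}

\subsection{Bounds for the Objective}

The next lemma shows that the heavy epochs pay for all long delays. The epoch lengths do not appear in its conclusion.

\begin{lem}\label{lem:pay}
For every $T\ge1$ and $(\x^*,\z^*)\in\cF$,
\[
\sum_{t=1}^T\big(g(\z_t)-g(\z^*)+G\|\x_t-\p_t\|-\ip{\s_t}{\p_t-\x^*}\big)\le\frac{3G}8\sum_{t=1}^T\eps_t .
\]
\end{lem}
\begin{proof}
The $t$-th term on the left is $E_t(\x_t,\z_t,\s_t)$, where
\[
E_t(\x,\z,\s)=g(\z)-g(\z^*)+G\|\x-\p_t\|-\ip{\s}{\p_t-\x^*}
\]
is jointly convex. The term with $t=1$ is $-g(\z^*)\le0$.

Let $i\ge1$ and let $t$ lie in epoch $i+1$ or $i+2$. Then $t-\tau_i\le k_i+2k_i+4k_i$, so $\|\p_t-\q_i\|\le k_i\bar\eps_i/40$ by Lemma~\ref{lem:nu}. By~\eqref{eq:cert} with $\br(\x^*,\z^*)=\zero$, and by~\eqref{eq:sizes2},
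\begin{align*}
E_t(\hat\x_i,\hat\z_i,\hat\s_i)&\le(G+\|\hat\s_i\|)\|\p_t-\q_i\|+G\|\hat\x_i-\q_i\|-\frac{\eta_iK_i}4\sigma_i^2
\le Gk_i\bar\eps_i\,\psi(\nu_i),
\end{align*}
where $\psi(\nu)=\frac1{40}+\frac65\nu-2\nu^2$. Note that $\psi\le\frac14$ everywhere and $\psi\le-\frac34$ on $[1,\infty)$.

Let $W_i$ be the total weight of output $i$ in rounds $2,\dots,T$. By convexity, the sum in the lemma is at most
\begin{equation}\label{eq:acct}
G\sum_{i\ge1}W_ik_i\bar\eps_i\,\psi(\nu_i).
\end{equation}
Output $i$ has weight $(k_{i+1}+1)/2$ over the whole of epoch $i+1$, and $(k_{i+2}-1)/2$ over the whole of epoch $i+2$. Thus $W_i\le(k_{i+1}+k_{i+2})/2\le\frac32k_{i+1}$.

Consider a light epoch $i$ with $k_i\ge2$ and $W_i>0$. Then $k_{i+1}=k_i/2$ and $W_i\le\frac34k_i$. Let $h=h(i)$ be the last epoch before $i$ with $k_h<k_i$, which exists since $k_1=1$. The lengths are powers of two and change by a factor of at most two. Hence $k_h=k_i/2$ and $k_{h+1}=k_i$, so $h$ is heavy. Since $W_i>0$, epoch $h+1\le i$ ends before round $T$, and therefore $W_h\ge k_{h+1}/2=k_h$. The terms $i$ and $h$ of~\eqref{eq:acct} add up to at most
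\[
G\Big(\frac3{16}k_i^2\bar\eps_i-\frac34k_h^2\bar\eps_h\Big)=\frac{3G}{16}k_i^2(\bar\eps_i-\bar\eps_h)\le0 .
\]
The map $i\mapsto h(i)$ is injective. Indeed, suppose that $i<i'$ and $h(i)=h(i')$. Then $k_{i'}=k_i>k_{i+1}$, which forces $i+1<i'$ and $h(i')\ge i+1$, a contradiction.

The unmatched heavy epochs contribute nonpositive terms. What remains are the light epochs with $k_i=1$ and $W_i>0$. Each has $\tau_i\le T$ and $W_i\le\frac32$, and so contributes at most $\frac38G\eps_{\tau_i}$.
\end{proof}

This reduces the regret of ROADM to that of gradient descent on $\p_t$.

\begin{lem}\label{lem:reg}
For $(\x^*,\z^*)\in\cF$, let $P_t=\|\p_t-\x^*\|^2$. Then
\begin{align*}
&\sum_{t=1}^T\big(f_t(\x_t)+g(\z_t)-f_t(\x^*)-g(\z^*)\big)
\le\sum_{t=1}^T\Big(\frac{P_t-P_{t+1}}{2\alpha_t}-\frac\beta2P_t+\frac{641^2}2G^2\alpha_t+\frac38G\eps_t\Big).
\end{align*}
\end{lem}
\begin{proof}
Since $\|\p_t-\x^*\|\le2D$, we have $\|\x_t-\x^*\|^2\ge P_t-4D\|\x_t-\p_t\|$. Assumption~\ref{asm:loss} and $G\ge G_f+2\beta D$ then give
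\[
f_t(\x_t)-f_t(\x^*)\le\ip{f_t'(\x_t)}{\p_t-\x^*}-\frac\beta2P_t+G\|\x_t-\p_t\| .
\]
Since $\x^*\in\cB$ and $\|f_t'(\x_t)+\s_t\|\le641G$, the update of $\p_t$ gives
\[
\ip{f_t'(\x_t)+\s_t}{\p_t-\x^*}\le\frac{P_t-P_{t+1}}{2\alpha_t}+\frac{641^2}2G^2\alpha_t .
\]
Sum both inequalities over $t$ and add Lemma~\ref{lem:pay}.
\end{proof}

\subsection{General Convex Functions}

We can now state the main theorem. The parameter $\Lambda$ trades regret for feasibility.

\begin{thm}\label{thm:cvx}
Let Assumptions~\ref{asm:batch} and~\ref{asm:loss} hold with $\beta=0$, and let $\Lambda\ge1$. Run ROADM with
\[
\eps_t=\frac D{\Lambda\sqrt T}+\frac{36D}t,\qquad\alpha_t=\frac D{C_0G\Lambda\sqrt T}.
\]
Then
\begin{align*}
R_1(T)&\le C_0\Lambda GD\sqrt T,\\
\|\br_t\|&\le\frac{640aD}b\Big(\frac1{\Lambda\sqrt T}+\frac{36}t\Big)\qquad\text{for all }t\ge2,\\
R^c(T)&=O\big(\|\bc\|^2+a^2D^2\big),\qquad V(T)\le\|\bc\|+O\Big(\frac{aD}b\Big(\frac{\sqrt T}\Lambda+\log T\Big)\Big).
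\end{align*}
\end{thm}
\begin{proof}
The parameters satisfy~\eqref{eq:par}. In Lemma~\ref{lem:reg} the first terms telescope, and $P_1\le D^2$. Hence
\[
R_1(T)\le\frac{C_0}2\Lambda GD\sqrt T+\Big(\frac{641^2}{2C_0}+\frac38\Big)\frac{GD\sqrt T}\Lambda+14GD(1+\log T).
\]
This is at most $C_0\Lambda GD\sqrt T$, because $1+\log T\le2\sqrt T$. The other bounds follow from Lemma~\ref{lem:viol}, from $\br_1=-\bc$, and from $\sum_{t\le T}\eps_t^2=O(D^2)$.
\end{proof}

With $b=\Lambda=1$, the regret has the same order in $T$ as in~\cite[Theorem~4]{wb}, while $R^c$ drops from $O(\sqrt T)$ to a constant. The bounds do not involve $\bB$ or the small singular values of $\bA$. They hold even if~\eqref{eq:prob} has no Lagrange multiplier.

\subsection{Strongly Convex Functions}

For strongly convex losses, the step sizes of~\cite{hak} allow a tolerance of order $1/t$, and the horizon need not be known.

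\begin{thm}\label{thm:sc}
Let Assumptions~\ref{asm:batch} and~\ref{asm:loss} hold with $\beta>0$. Run ROADM with $\alpha_t=1/(\beta t)$ and $\eps_t=C_0G/(\beta t)$. Then, for all $T\ge1$,
\begin{align*}
R_1(T)&\le\frac{2C_0G^2}\beta(1+\log T),\\
\|\br_t\|&\le\frac{640C_0\,aG}{b\beta t}\qquad\text{for all }t\ge2,\\
R^c(T)&=O\Big(\|\bc\|^2+\frac{a^2G^2}{\beta^2}\Big),\qquad V(T)\le\|\bc\|+O\Big(\frac{aG}{b\beta}\log T\Big).
\end{align*}
\end{thm}
\begin{proof}
Condition~\eqref{eq:par} holds because $G\ge2\beta D$. In Lemma~\ref{lem:reg},
\[
\frac{P_t-P_{t+1}}{2\alpha_t}-\frac\beta2P_t=\frac\beta2\big((t-1)P_t-tP_{t+1}\big),
\]
and these terms have a nonpositive sum. The remaining terms add up to $(\frac{641^2}2+\frac38C_0)\frac{G^2}\beta\sum_{t\le T}\frac1t$, which gives the regret bound. The other bounds follow from Lemma~\ref{lem:viol}.
\end{proof}

Unlike~\cite[Theorem~6]{wb}, this result does not ask for strong convexity of $g$. It therefore covers the $\ell_1$ norm and indicator functions.

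\section{Lower Bounds for the Constraint Violation}\label{sec:lb}

The lower bounds already hold for the simplest splitting. Let $\bA=\bI$, $\bB=-\bI$, $\bc=\zero$, and let $g$ be the indicator function of a set $\cZ$. Both $\cX$ and $\cZ$ are closed convex subsets of $\cB$ that contain $\zero$. Thus $\br_t=\x_t-\z_t$, and we may take $a=1$ and $g^\circ=0$.

A \emph{$b$-pass learner} is a deterministic algorithm which knows $T,D,G_f,\beta$, but has access to $\cX$ and $\cZ$ only through queries. A query at any point $\w$ returns $\Pi_{\cX}(\w)$ and $\Pi_{\cZ}(\w)$. In each round the learner makes at most $2b$ adaptive queries, plays $(\x_t,\z_t)\in\cX\times\cZ$, and then sees the whole function $f_t$. Its memory and computation are unlimited. ROADM is a $b$-pass learner. On the losses used below, so is Euclidean OADM with exact updates, since each of its two subproblems is one projection.

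\begin{thm}\label{thm:lb}
Let the dimension be at least $8bT$, and let $n$ be an integer with $1\le n\le T$. For every $b$-pass learner, the following hold.

(a) There is an instance with linear losses, whose gradients have norm at most $G_f$, on which
\[
R_1(T)+4G_fbn\,V(T)\ge\tfrac12G_fD\sqrt{nT}.
\]

(b) If $\beta>0$ and $D=G_f/(3\beta)$, there is an instance satisfying Assumption~\ref{asm:loss} on which
\[
R_1(T)+\tfrac43G_fbn\,V(T)\ge\frac{nG_f^2}{36\beta}\log\frac Tn .
\]
\end{thm}
\begin{proof}
Let $M=\lfloor T/n\rfloor$ and $L=2bn+2\le4bn$. Split the first $Mn$ rounds into $M$ blocks of $n$ rounds.

\emph{The sets.} Given orthonormal vectors $\e_{i,j}$, for $1\le i\le M$ and $0\le j\le L$, define the normals
\[
\h_{i,1}=L^{-1/2}\e_{i,0}-\e_{i,1},\qquad\h_{i,j}=\e_{i,j-1}-\e_{i,j}\quad(2\le j\le L).
\]
Let $\cX$ consist of the points of $\cB$ orthogonal to all $\h_{i,j}$ with $j$ odd. Define $\cZ$ in the same way with $j$ even. The normals of each set are pairwise orthogonal. To project $\w$ onto either set, one subtracts its components along the normals of that set and rescales the result into $\cB$. Normals orthogonal to $\w$ therefore do not affect the answer. The vectors
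\[
\bxi_i=\frac1{\sqrt2}\Big(\e_{i,0}+L^{-1/2}\sum_{j=1}^L\e_{i,j}\Big)
\]
are orthonormal and are orthogonal to all the normals.

\emph{Choice of the vectors.} We choose the $\e_{i,j}$ while simulating the learner. Each new vector is a unit vector orthogonal to the earlier ones, to all queries posed so far, and to all $\x_t$ played so far. This is possible because $M(L+1)+2bT+T\le8bT$. We choose $\e_{i,0}$ at the start of block $i$. We choose $\e_{i,j}$ after the $j$-th query of that block is posed and before it is answered. The remaining vectors of the block are chosen after its last decision. They include $\e_{i,L}$, since $L>2bn$.

The $j$-th query of block $i$ is orthogonal to $\e_{i,j}$ and to all later vectors. It is thus orthogonal to every normal that is not yet determined, and its answer does not depend on later choices. The losses of block $i$, defined below, involve only $\e_{i,0}$ and vectors of earlier blocks. Hence the simulation coincides with the behavior of the learner on the final, fixed instance.

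For $t$ in block $i$, we have $\ip{\e_{i,L}}{\x_t}=0$. Also $\sum_j\h_{i,j}=L^{-1/2}\e_{i,0}-\e_{i,L}$. Since $\x_t\in\cX$ and $\z_t\in\cZ$,
\begin{equation}\label{eq:chain}
\ip{\e_{i,0}}{\x_t}=\sqrt L\,\Big\langle\sum_{j\text{ even}}\h_{i,j},\ \x_t-\z_t\Big\rangle\le L\|\br_t\|\le4bn\|\br_t\| .
\end{equation}

\emph{Proof of (a).} Let $f_t(\x)=-G_f\ip{\e_{i,0}}{\x}$ in block $i$, and $f_t=0$ after the last block. By~\eqref{eq:chain}, the total loss of the learner is at least $-4G_fbnV(T)$. The point $DM^{-1/2}\sum_i\bxi_i$ lies in $\cX\cap\cZ$ and has total loss $-G_fDn\sqrt{M/2}$. The claim follows from $M\ge T/(2n)$.

\emph{Proof of (b).} Put $\gamma=G_f/3$, $\lambda_i=\gamma/(\sqrt2\beta i)$ and $\bmu_i=\sum_{l<i}\lambda_l\bxi_l$. Then $\|\bmu_i\|^2\le\pi^2\gamma^2/(12\beta^2)\le D^2$, so $\bmu_i\in\cX\cap\cZ$. In block $i$ let
\[
f_t(\x)=\frac\beta2\|\x-\bmu_i\|^2-\gamma\ip{\e_{i,0}}{\x},
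\]
and after the last block let $f_t(\x)=\frac\beta2\|\x-\bmu_{M+1}\|^2$. On $\cB$, the gradients have norm at most $2\beta D+\gamma=G_f$. By~\eqref{eq:chain}, the total loss of the learner is at least $-4\gamma bnV(T)$. The total loss of $\bmu_{M+1}$ is
\[
n\sum_{i=1}^M\Big(\frac\beta2\sum_{l=i}^M\lambda_l^2-\frac{\gamma\lambda_i}{\sqrt2}\Big)
=n\sum_{i=1}^M\Big(\frac{\beta i\lambda_i^2}2-\frac{\gamma\lambda_i}{\sqrt2}\Big)
=-\frac{n\gamma^2}{4\beta}\sum_{i=1}^M\frac1i .
\]
The claim follows from $\sum_{i\le M}1/i\ge\log(M+1)\ge\log(T/n)$.
\end{proof}

Choosing the block length according to the regret guarantee gives the bounds in Table~\ref{tab}.

\begin{cor}\label{cor:lb}
Consider a $b$-pass learner in dimension at least $8bT$.

(a) Suppose that it guarantees $R_1(T)\le\Lambda G_fD\sqrt T$ for linear losses, where $1\le\Lambda\le\sqrt T/4$. Then on some instance
\[
V(T)\ge\frac{D\sqrt T}{68\,b\Lambda}.
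\]

(b) Suppose that it guarantees $R_1(T)\le\frac{G_f^2}{288\beta}\sqrt T\log T$ for $\beta$-strongly convex losses, where $D=G_f/(3\beta)$. Then on some instance
\[
V(T)\ge\frac{G_f\log T}{192\,b\beta}.
\]
\end{cor}
\begin{proof}
For (a), take $n=\lceil16\Lambda^2\rceil\le\min\{T,17\Lambda^2\}$. Theorem~\ref{thm:lb}(a) gives $4bnV(T)\ge\Lambda D\sqrt T$. For (b), take $n=\lfloor\sqrt T\rfloor\ge\sqrt T/2$. Then $\log(T/n)\ge\frac12\log T$, and Theorem~\ref{thm:lb}(b) gives $\frac43G_fbnV(T)\ge\frac{nG_f^2}{144\beta}\log T$.
\end{proof}

On these instances $G\le\frac53G_f$. The bound on $V$ in Theorem~\ref{thm:sc}, and that in Theorem~\ref{thm:cvx} for $\Lambda\le\sqrt T/\log T$, are therefore optimal up to absolute constants when $T$ is large. In particular, the per-round rates $1/t$ and $1/\sqrt T$ cannot be replaced by ones of smaller order. Finally, $\|\br_1\|\le2D$, so Cauchy--Schwarz gives $\sqrt{TR^c(T)}\ge V(T)-2D$. For fixed $b$ and $\Lambda$, part (a) thus shows that $R^c(T)=\Omega(D^2)$.

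\section{Further Discussions}\label{sec:disc}

\subsection{Online Learning over an Intersection}

Let $\cX\subseteq\cB$, and let $\mathcal C_1,\dots,\mathcal C_J$ be closed convex sets with a common point in $\cX$. Introduce one copy of $\x$ for each set, and let $g$ be the indicator function of $\mathcal C_1\times\dots\times\mathcal C_J$. After translating $\z$ so that $g(\zero)=0$, we are in the setting above with $a=\sqrt J$ and $g^\circ=0$. A pass projects once onto each set, and these projections can be done in parallel. With $b=\Lambda=1$, Theorem~\ref{thm:cvx} gives regret $O(G_fD\sqrt T)$ against the intersection, and
\[
\frac1J\sum_{j=1}^J\dist(\x_t,\mathcal C_j)^2=O\Big(\frac{D^2}T+\frac{D^2}{t^2}\Big)\qquad\text{for all }t\ge2 .
\]
The sets may meet tangentially, and their intersection may have empty interior.

\subsection{Stochastic Convergence Rates}

Let the $f_t$ be independent samples with mean $f$, and let $(\bar\x_T,\bar\z_T)$ be the average decision. The pair $(\x_t,\z_t)$ depends only on earlier samples. For $b=\Lambda=1$ and any fixed $(\x^*,\z^*)\in\cF$, Theorem~\ref{thm:cvx} and Jensen's inequality give
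\[
\mathbb E\big[f(\bar\x_T)+g(\bar\z_T)\big]-f(\x^*)-g(\z^*)=O\big(GD/\sqrt T\big).
\]
On every sample path, $\|\br(\bar\x_T,\bar\z_T)\|^2\le(V(T)/T)^2=O((\|\bc\|^2+a^2D^2)/T)$. The corresponding bound in~\cite[Corollary~1]{wb} is of order $1/\sqrt T$.

\subsection{Connections to Related Work}

Several ingredients of our proofs have precedents. Running a learner on a larger set, and feeding it a corrective subgradient, follows the constraint-set reduction of Cutkosky and Orabona~\cite{co}. Garber and Kretzu~\cite{gk} combine gradient descent with approximate projections, and charge the iterations of a projection routine to the progress it makes. Adaptive restarts of ADM and primal-dual methods are used in~\cite{ahll} for batch problems under a sharpness condition. What is new here is the rule for the run lengths, together with Lemmas~\ref{lem:two} and~\ref{lem:pay}. They give a bound in every round, at a fixed cost per round, without any such condition.

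The lower bound uses the classical chain and resisting oracle~\cite{nest}. Splitting a chain between two proximal oracles appears in~\cite{ws}, and batch lower bounds for linearly constrained problems appear in~\cite{ox}. The quadratic losses in part (b) are modeled on those of~\cite{abrt}. Lower bounds for online learning with a limited number of oracle calls were recently proved for linear minimization oracles~\cite{wgkt,msinha,agg2}. Those results concern feasible decisions and a different oracle.

\section{Conclusions}\label{sec:concl}

With adaptive restarts, one ADM pass per round suffices for optimal regret and optimal constraint violation, for both general and strongly convex losses. The violation is controlled in each round, and no constraint qualification is needed.

The results have three limitations. The absolute constants are large, so the theorems settle the rates but make no claim about practical performance. The analysis is Euclidean: by equivalence of norms the rates in $T$ also hold under the Bregman assumptions of~\cite{wb}, but with constants that may depend on the dimension. The lower bounds cover deterministic learners in a dimension that grows with $T$, and we leave randomized learners open.

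\end{document}
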